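\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\RI}{\mathrm{RI}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}
\title{Safe Predefined-Time Guidance through Previewed Traffic of Any Speed, with Order-Optimal Warning Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a ship with constant speed and bounded turning rate that must complete a straight leg among any number of moving obstacles. The obstacles may overlap, maneuver and be faster than the ship, but their motion is known two planning stages ahead. We give a virtual-waypoint guidance law that (i) reaches the waypoint at a predefined time, with a delay below $1.6\%$, (ii) avoids every obstacle, and (iii) respects the input constraint throughout. It requires that the first and last stages be free of traffic, and that the total size of the obstacles met in each other stage be at most a small multiple of an explicit capacity. A converse shows that this capacity is optimal up to an absolute constant, for all speed ratios, turning rates and numbers of obstacles. When the total obstacle size is below the turning radius, the required warning time scales as its square root for slower traffic, its cube root for faster traffic of constant velocity, and its fourth root for faster traffic that maneuvers. The constants are explicit but conservative.
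\end{abstract}

\section{Introduction}
A vessel in busy waters often meets several ships at once. A maneuver that clears one of them can leave no way of clearing the next, particularly when the vessel cannot brake and turns at a limited rate. Guarantees for single encounters therefore do not automatically combine into a guarantee for the voyage.

Singh, Ahmadi Dastgerdi, Athanasopoulos, Naeem and Lecallard \cite{singh} combine Line-of-Sight (LOS) guidance, a predefined-time heading controller and virtual waypoints. Their main result \cite[Theorem 3]{singh} states safety and finite-time waypoint reaching for \emph{one} obstacle of constant velocity, under two clearance assumptions and a condition on the speed ratio for parallel tracks. For several moving obstacles they assume that the most risky obstacle does not change during a maneuver, and they leave the general case open. Further work from this group incorporates the collision regulations (COLREGs) \cite{singh2} and adapts velocity obstacles to multi-vessel encounters \cite{avo}.

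Other guarantees for multiple obstacles commonly rely on a speed advantage, together with separation or compatibility conditions. Matveev, Hoy and Savkin \cite{mhs} prove safety and steady progress for a velocity-controlled robot among slower, suitably spaced obstacles. Cole and Wickenheiser \cite{cole} obtain finite-time arrival among slower obstacles of constant velocity that leave room to pass between them. Haraldsen et al.\ \cite{haraldsen} build barrier functions from velocity obstacles \cite{vo}; with several obstacles, safety holds when the individual maneuvers are compatible. In pursuit-evasion theory, Chernous'ko \cite{chern} showed that an agile evader can avoid finitely many slower point pursuers while staying near a straight line. For random static obstacles, Karaman and Frazzoli \cite{forest} establish a critical speed by percolation. General planning among moving obstacles is NP-hard even when their motion is known \cite{canny}.

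Here we ask how much traffic a turn-limited ship can always get through when it has no speed advantage and the obstacles are not separated. For traffic whose motion is known over a finite horizon, we answer this up to an absolute constant. The voyage is divided into stages, and a stage of duration $s$ is assigned the capacity $h(s)$ in \eqref{eq:cap}. If the first and last stages are clear, and the obstacle sizes met in every other stage sum to a small enough multiple of its capacity, the ship arrives safely at a predefined time (Theorem \ref{th:main}). Traffic whose total size is a large multiple of the capacity can make collision unavoidable (Theorem \ref{th:conv}). This provides the multi-obstacle guarantee sought in \cite{singh}, although with a different guidance law and larger clearances. To our knowledge, matching bounds of this kind were not previously known.

The guidance law places one virtual waypoint in each of a sequence of rectangles. Consecutive waypoints are joined by a maneuver that depends only on their difference. The fraction of maneuvers blocked by an obstacle is then controlled by a swept area, which we estimate for every speed ratio. The ship always selects a waypoint from which at least half of the next maneuvers are free. This last step is an elementary case of the density Tur\'an problem for paths, for which sharp results are in \cite{turan}.

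Section \ref{s:pre} sets up the problem. Section \ref{s:way} constructs the maneuvers, and Section \ref{s:obs} gives the selection rule and the main theorem. Section \ref{s:disc} contains the converse and a comparison with earlier results, and Section \ref{s:con} concludes. Proofs are in the Appendix.

\section{Preliminaries}\label{s:pre}
We write $\|\cdot\|$ for the Euclidean norm, $\cB_\infty(z,C)$ for the closed axis-parallel square with center $z$ and half-side $C$, and $\cR(A,B)=[-A,A]\times[-B,B]$. The Minkowski sum is $\oplus$, and $r_+=\max\{r,0\}$. The area of a planar set, or the length of an interval, is denoted by $|\cdot|$.

\subsection{Marine Craft Dynamics}
We use the model of \cite{singh},
\begin{equation}\label{eq:ship}
\dot x=v\cos\psi,\qquad \dot y=v\sin\psi,\qquad \dot\psi=-a\psi+au,
\end{equation}
with position $p=(x,y)$, heading $\psi\in(-\pi,\pi]$, constants $v,a>0$, and input $u\in\cU=[-m,m]$, where $m>\pi$. Fix a turning rate $0<\omega\le a(m-\pi)$. Any heading profile with $|\dot\psi|\le\omega$ is produced by $u=\psi+\dot\psi/a\in\cU$.

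The ship starts at $p(0)=0$ with $\psi(0)=0$, and the waypoint is $p_w=(D,0)$. Remark \ref{r:head} treats other initial headings. We also fix a limit $\Theta\in(0,1/2]$, in radians, on the deviation from the course. A trajectory from this initial state is \emph{admissible} if $\psi$ is $\omega$-Lipschitz and $|\psi|\le\Theta$.

\subsection{Obstacle Dynamics}
There are $M$ obstacles. Obstacle $i$ has a Lipschitz trajectory $p_i(t)$ with
\[
\|\dot p_i(t)\|\le\lambda_i v\quad\text{almost everywhere},\qquad 0\le\lambda_i<\infty,
\]
and unsafe set $\cB_\infty(p_i(t),C_i)$. We call $C_i>0$ its size. Each obstacle has one of two types. A \emph{steady} obstacle has constant velocity, as in \cite{singh}. A \emph{maneuvering} obstacle is subject only to the speed bound. Unsafe sets may overlap.

\subsection{Control Design Objectives}
We seek an admissible trajectory and a time $T_F$, fixed at departure, with the following properties.

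1) \textbf{Waypoint Reaching}: $p(T_F)=p_w$.

2) \textbf{Obstacle Avoidance}: $p(t)\notin\cB_\infty(p_i(t),C_i)$ for all $i$ and all $t\in[0,T_F]$.

\subsection{Traffic Capacity}
\begin{definition}
Let $\theta(s)=\min\{\Theta,\omega s/4\}$. For an obstacle with speed bound $\lambda v$, put
\[
\mu=\sqrt{(1-\lambda^2)_+},\qquad
\nu=\begin{cases}0&\text{if it is steady},\\ \sqrt{(\lambda^2-1)_+}&\text{if it is maneuvering}.\end{cases}
\]
The \emph{capacity} of a stage of duration $s$ for such obstacles is the length
\begin{equation}\label{eq:cap}
h(s)=v\,s\,\theta(s)^2\,\frac{\theta(s)+\mu}{\theta(s)+\nu}.
\end{equation}
We write $h_i$ for the capacity that corresponds to obstacle $i$.
\end{definition}

\section{Waypoint Reaching}\label{s:way}
This section constructs a family of admissible trajectories that all reach the waypoint at the same time. Obstacles play no role yet.

\subsection{Stages and Virtual Waypoints}
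Let $\kappa=3/50$. A \emph{schedule} is a partition $0=t_0<\dots<t_N=T_F$, $N\ge2$, such that
\begin{equation}\label{eq:sched}
D=v\sum_{k=0}^{N-1}s_k(1-\kappa\theta_k^2),\qquad s_k=t_{k+1}-t_k,\quad \theta_k=\theta(s_k).
\end{equation}
Stage $k$ is the interval $I_k=[t_k,t_{k+1}]$. The \emph{ratio} $q\ge1$ of the schedule is the largest of the numbers $s_k/s_{k-1}$ and $s_{k-1}/s_k$. For every $D$ and $N$, a schedule with equal stages ($q=1$) exists by the intermediate value theorem.

The \emph{nominal point} $\bar p(t)$ starts at the origin and moves along the $x$-axis with speed $v(1-\kappa\theta_k^2)$ during stage $k$. Thus $\bar p(T_F)=p_w$. The \emph{watch zone} is
\[
\cE_k(t)=\bar p(t)+\cR(vs_k\theta_k^2,\;vs_k\theta_k),\qquad t\in I_k.
\]
Set $A_k=vs_k\theta_k^2/50$ and $B_k=vs_k\theta_k/16$. The virtual waypoints are chosen in the \emph{gates} $\cG_0=\{0\}$, $\cG_N=\{p_w\}$ and
\[
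\cG_k=\bar p(t_k)+\cR\big(\min\{A_{k-1},A_k\},\,\min\{B_{k-1},B_k\}\big),\qquad 0<k<N.
\]

\subsection{Waypoint Reaching Guidance Law}
Define
\[
f(\alpha)=\int_0^1\sin(\alpha r)\,dr,\qquad g(\alpha)=\int_0^1(1-\cos(\alpha r))\,dr.
\]
Given $z\in\cG_k$ and $z'\in\cG_{k+1}$, let $(\alpha,\beta)\in[-\theta_k,\theta_k]^2$ solve
\begin{equation}\label{eq:conn}
z'-z=vs_k\Big(1-\frac{g(\alpha)+g(\beta)}2,\ \frac{f(\alpha)+f(\beta)}2\Big).
\end{equation}
If there are several solutions, take the one with the least $\alpha$. The \textbf{desired heading} $\psi_d$ is linear on each quarter of $I_k$, and takes the values $0,\alpha,0,\beta,0$ at the five division points. The resulting motion from $z$ consists of four arcs of constant curvature. We call it the \emph{maneuver} $(z,z')$. The control is
\begin{equation}\label{eq:u}
u=\psi_d+\dot\psi_d/a.
\end{equation}

\begin{theorem}\label{th:way}
Consider system \eqref{eq:ship}, a schedule, and any points $z_k\in\cG_k$, $0\le k\le N$.

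\noindent(i) Equation \eqref{eq:conn} has a solution for each pair $(z_k,z_{k+1})$, and the selected solution is a Borel function of $z_{k+1}-z_k$.

\noindent(ii) Under \eqref{eq:u}, the trajectory is admissible, $u(t)\in\cU$, and $p(t_k)=z_k$, $\psi(t_k)=0$ for all $k$. Moreover, $T_F\le D/(v(1-\kappa\Theta^2))<1.016\,D/v$.

\noindent(iii) $p(t)\in\cE_k(t)$ for all $t\in I_k$.
\end{theorem}

\section{Dynamic Obstacle Avoidance}\label{s:obs}
We now choose the virtual waypoints so that all obstacles are avoided. Static obstacles are the case $\lambda_i=0$.

\subsection{Selection Rule based on Risk Assessment}
A maneuver of stage $k$ is \emph{blocked} if the ship performing it lies in some unsafe set at some time in $I_k$. Otherwise it is \emph{free}. For $z\in\cG_k$, define the risk index
\[
\RI_k(z)=\mathbb P\big[(z,Z')\text{ is blocked}\big],\qquad Z'\text{ uniform on }\cG_{k+1},
\]
and put $\RI_N=0$. At time $t_k$ the ship, located at $z_k$, selects any $z_{k+1}\in\cG_{k+1}$ such that
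\begin{equation}\label{eq:rule}
(z_k,z_{k+1})\text{ is free}\qquad\text{and}\qquad\RI_{k+1}(z_{k+1})\le\tfrac12 .
\end{equation}
The risk index is just an area fraction, so the rule involves no randomness.

\subsection{Safe Waypoint Reaching}
Let $\cA_k$ be the set of obstacles $i$ for which $\cB_\infty(p_i(t),C_i)$ meets $\cE_k(t)$ at some $t\in I_k$. By Theorem \ref{th:way}(iii), only these obstacles can block a maneuver of stage $k$. The \emph{load} of the stage is
\[
\ell_k=\sum_{i\in\cA_k}\frac{C_i}{h_i(s_k)}.
\]

\begin{assumption}\label{as:ends}
$\cA_0=\cA_{N-1}=\emptyset$.
\end{assumption}
This gives the ship room at departure and at arrival. It has the role of the two clearance assumptions in \cite{singh}.

\begin{assumption}\label{as:prev}
At time $t_k$, the ship knows the unsafe sets of the obstacles in $\cA_j$ throughout $I_j$, for $j=k$ and, if $k+1<N$, for $j=k+1$.
\end{assumption}
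For steady obstacles, their sizes, current positions and velocities supply this information. Maneuvering obstacles must announce their motion two stages ahead. Their later motion may depend on what the ship does.

\begin{theorem}\label{th:main}
Consider system \eqref{eq:ship}, a schedule of ratio $q$, and any finite number of steady or maneuvering obstacles with arbitrary speed bounds. Suppose that Assumptions \ref{as:ends} and \ref{as:prev} hold and that
\begin{equation}\label{eq:load}
\ell_k\le\frac1{32000\,q^5},\qquad 1\le k\le N-2.
\end{equation}
Then:

\noindent(i) rule \eqref{eq:rule} is feasible at every stage, and at least a quarter of the next gate satisfies it, whichever points satisfying it were selected earlier;

\noindent(ii) under \eqref{eq:u} and \eqref{eq:rule}, the trajectory is admissible, $u(t)\in\cU$, and $p(T_F)=p_w$ at the predefined time $T_F<1.016\,D/v$;

\noindent(iii) $p(t)\notin\cB_\infty(p_i(t),C_i)$ for all $i$ and all $t\in[0,T_F]$.
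\end{theorem}

Condition \eqref{eq:load} concerns each stage separately and does not become stricter as $N$ grows. It allows, for example, a short first stage followed by stages of doubling length, so that a few obstacles can be met early and many later.

The next statement replaces loads and watch zones by distances. Its second part concerns the obstacle model of \cite{singh} and uses initial data only.

\begin{corollary}\label{c:dist}
Let $M\ge1$ obstacles have a common type and speed bound $\lambda v$, and put $W=\sum_iC_i$. Let $0<\tau\le D/(2v)$, $\vartheta=\theta(\tau)$ and $R=\max_iC_i+(2\lambda+3)v\tau$. Suppose that $\|p_i(0)\|_\infty>R$ for all $i$, and that the obstacle motions are known a time $4\tau$ ahead.

\noindent(i) Let $T_F=D/(v(1-\kappa\vartheta^2))$. If $W\le h(\tau)/32000$ and $\|p_i(T_F)-p_w\|_\infty>R$ for all $i$, the ship can be guided safely to $p_w$ at time $T_F$ with $u(t)\in\cU$.

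\noindent(ii) If the obstacles are steady, $W\le h(\tau)/128000$, and
\[
\|p_i(0)-p_w\|_\infty\ge R\,(1+45M/\vartheta^2)\qquad\text{for all }i,
\]
then the same holds for some $T_F<1.016\,D/v$ that is determined at departure.
\end{corollary}

\begin{remark}
The rule can be implemented by sampling. At each stage before the last, draw $n$ candidates from $\cG_{k+1}$ and $n$ probes from $\cG_{k+2}$, uniformly and independently. Accept a candidate if the maneuver to it is free and at most $5n/12$ of its maneuvers to the probes are blocked.

Under the hypotheses of Theorem \ref{th:main}, suppose that $\RI_k(z_k)\le1/2$. By \eqref{eq:mean} below and Markov's inequality, each candidate is reached by a free maneuver and has risk at most $1/3$ with probability at least $1-\frac12-\frac38=\frac18$. By Hoeffding's inequality, an estimated risk errs by $1/12$ or more in a given direction with probability at most $e^{-n/72}$. Hence, except with probability $(7/8)^n+ne^{-n/72}$, some candidate is accepted and every accepted candidate satisfies \eqref{eq:rule}. For total failure probability $\varepsilon$ it suffices to take $n=O(\log(N/\varepsilon))$, independently of the number of obstacles.
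\end{remark}

\begin{remark}\label{r:head}
If the initial heading is arbitrary and $D>2v/\omega$, a turn at rate $\omega$ lasting less than $2\pi/\omega$ points the ship at $p_w$. This turn is safe if $\|p_i(0)\|_\infty>C_i+2\pi(1+\lambda_i)v/\omega$ for all $i$. The results then apply from the end of the turn in rotated coordinates, with $C_i$ replaced by $\sqrt2C_i$.
\end{remark}

\section{Optimality and Discussion}\label{s:disc}
\subsection{Unavoidable Encounters}
No guidance law improves on the capacity \eqref{eq:cap} by more than an absolute factor, even with complete knowledge of the future.

\begin{theorem}\label{th:conv}
Fix an obstacle type, $\lambda\ge0$, $\tau>0$, $M\ge1$, and any sizes with $W=\sum_iC_i\ge10^5h(\tau)$. There are motions of $M$ obstacles with this type, speed bound and sizes such that:

\noindent(i) Assumption \ref{as:ends} holds for the schedule with $N$ stages of length $\tau$ and $D$ given by \eqref{eq:sched}, for all sufficiently large $N$;

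\noindent(ii) every admissible trajectory is safe on $[0,\tau]$ and meets an unsafe set by time $2\tau$.
\end{theorem}

\begin{remark}
If $\omega\tau\le\Theta$, the proof does not use the limit $|\psi|\le\Theta$. The proof is also valid for every $\omega>0$, including $\omega=a(m+\pi)$, which bounds the turning rate under all inputs in $\cU$. For $m\ge2\pi$, the capacities for $\omega=a(m+\pi)$ and $\omega=a(m-\pi)$ differ by a factor of at most $27$.
\end{remark}

Fix the type, the speed bound and the sizes. Call $\tau$ a \emph{sufficient warning time} if, for every schedule whose stages all have length $\tau$ and all obstacle motions satisfying Assumption \ref{as:ends}, some admissible trajectory reaches the corresponding waypoint safely. Let $\tau^\star$ be the infimum of these times.

\begin{corollary}\label{c:law}
Let $\rho=v/\omega$ be the turning radius and $W=\sum_iC_i$. Up to factors that depend only on $\lambda$ and $\Theta$,
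\[
\omega\tau^\star\asymp\frac W\rho+\Big(\frac W\rho\Big)^{1/j},\qquad
j=\begin{cases}
2,&\lambda<1,\\
3,&\lambda=1,\text{ or }\lambda>1\text{ and steady},\\
4,&\lambda>1\text{ and maneuvering}.
\end{cases}
\]
When $j=3$, the factors do not depend on $\lambda$.
\end{corollary}

The exponents reflect three different traps. Slow traffic must span the lateral range of the ship, which has order $v\omega\tau^2$. Traffic that can match the forward speed of the ship needs to span only its along-track range, of order $v\omega^2\tau^3$. Faster maneuvering traffic can cover that range in repeated passes.

\subsection{Comparative Analysis}
Compared with \cite[Theorem 3]{singh}, Theorem \ref{th:main} allows any number of obstacles and announced changes of their course and speed. It needs no condition on parallel tracks or on a most risky obstacle. Arrival is exact and occurs at a predefined time, and the input constraint holds during all avoidance maneuvers. Theorem \ref{th:conv} shows that the warning time cannot be independent of the number of obstacles of a given size. Unlike \cite{mhs,cole}, we need neither separation nor a speed advantage. The square-root law is familiar for a single static obstacle \cite{falanga}; Corollary \ref{c:law} extends it to arbitrary previewed slow traffic and shows that it fails from $\lambda=1$ onward.

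There are also limitations. The constants are not optimized and are too conservative for sizing a real system. In particular, for one obstacle our clearances are much larger than those stated in \cite{singh}, so that result is not contained numerically in ours. The waypoint clearance in Corollary \ref{c:dist}(ii) is not claimed to be optimal. Finally, we do not enforce the COLREGs, and we need a preview, which \cite{mhs,chern} do not.

\section{Conclusion}\label{s:con}
For a constant-speed, turn-limited ship with clear first and last stages, we determined up to an absolute constant how much previewed traffic can always be avoided. A virtual-waypoint law attains this order and arrives at a predefined time with bounded input. Sharp constants, and a version that respects the COLREGs, remain open.

\appendix
\section{Proofs}
Except in the proofs of the corollaries, we rescale lengths so that $v=1$.

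\subsection{Proof of Theorem \ref{th:way}}
Fix a stage and omit its index.

(i) Write $z'-z=s(1-\xi,\eta)$. The gate centers differ by $s(1-\kappa\theta^2,0)$, and both gates have half-sides at most $A$ and $B$. Hence
\[
0.02\,\theta^2\le\xi\le0.1\,\theta^2,\qquad|\eta|\le\theta/8.
\]
The function $g$ is even, and $f$ is odd and strictly increasing on $[-\frac12,\frac12]$. By symmetry we may assume $\eta\ge0$. Taylor's inequalities give, for $0\le\alpha\le\frac12$,
\[
\tfrac{47}{96}\alpha\le f(\alpha)\le\tfrac12\alpha,\qquad\tfrac{79}{480}\alpha^2\le g(\alpha)\le\tfrac16\alpha^2 .
\]
Let $f(\alpha_0)=\eta$, so that $0\le\alpha_0\le12\theta/47$. For $\alpha\in[\alpha_0,\theta]$ we have $2\eta-f(\alpha)\in[-f(\theta),\eta]$. Thus $f(\beta)=2\eta-f(\alpha)$ defines a continuous function $\beta(\alpha)\in[-\theta,\theta]$. Put $F(\alpha)=\frac12(g(\alpha)+g(\beta(\alpha)))$.

At one end, $F(\alpha_0)=g(\alpha_0)<0.02\,\theta^2$. At the other, $f(\beta(\theta))\le\theta/4-47\theta/96=-23\theta/96$. Therefore $|\beta(\theta)|\ge23\theta/48$, and
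\[
F(\theta)\ge\tfrac{79}{960}\big(1+(\tfrac{23}{48})^2\big)\theta^2>0.1\,\theta^2 .
\]
So $F(\alpha)=\xi$ for some $\alpha$, which solves \eqref{eq:conn}.

The solution set is compact, and limits of solutions for convergent data are solutions. Hence the least $\alpha$ exists and is lower semicontinuous in $z'-z$. Both it and $\beta=f^{-1}(2\eta-f(\alpha))$ are Borel functions.

(ii) Under \eqref{eq:u}, the error $e=\psi-\psi_d$ satisfies $\dot e=-ae$ and $e(0)=0$. Thus $\psi=\psi_d$. We have $|\psi|\le\theta\le\Theta$ and $|\dot\psi|\le4\theta/s\le\omega$, so the trajectory is admissible and $u\in\cU$. The first half of the stage displaces the ship by $\frac s2(1-g(\alpha),f(\alpha))$, and the second half by the same expression in $\beta$. By \eqref{eq:conn}, the ship moves from $z_k$ to $z_{k+1}$. The bound on $T_F$ follows from \eqref{eq:sched}.

(iii) Every maneuver satisfies
\begin{equation}\label{eq:int}
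\int_I(1-\cos\psi)\,dt=s\xi\le\frac{s\theta^2}{10}=5A,\qquad\int_I|\psi|\,dt\le\frac{s\theta}2 .
\end{equation}
Relative to motion at unit speed along the $x$-axis, the ship and the nominal point each fall behind by between $0$ and $5A$ during the stage. Their $x$-coordinates therefore differ by at most $6A<s\theta^2$. Also $|y|\le B+s\theta/2<s\theta$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:main}}
We first bound the area of the set of starting points from which a fixed heading profile leads into a given obstacle.

\begin{lemma}\label{l:area}
Let $\Gamma(t)$, $t\in I_k$, be the displacement from the starting point during a fixed maneuver of stage $k$. For each obstacle $i$, the set
\[
S=\{z\in\cG_k:\ \|z+\Gamma(t)-p_i(t)\|_\infty\le C_i\text{ for some }t\in I_k\}
\]
satisfies $|S|\le4000\,A_kB_k\,C_i/h_i(s_k)$.
\end{lemma}

\noindent\emph{Proof.} Omit the indices $k$ and $i$ on the parameters. Since $AB=s^2\theta^3/800$, the claim is
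\[
|S|\le5C\,\Xi,\qquad\text{where}\quad\Xi=s\theta\,\frac{\theta+\nu}{\theta+\mu}.
\]
Assume $S\ne\emptyset$, and let $r=p_i-\Gamma$. Let $J\subseteq I$ be the interval between the first and last times at which $r(t)\in\cG\oplus\cB_\infty(0,C)$. Let $L$ be the length of the curve $r|_J$. Then
\begin{equation}\label{eq:saus}
S\subseteq\cG\cap\big(r(J)\oplus\cB_\infty(0,C)\big),\qquad|S|\le4C^2+2\sqrt2\,CL .
\end{equation}
Indeed, translating the square along a segment of length $l$ adds area at most $2\sqrt2Cl$. This proves the area bound for polygonal curves. In general, apply it to an inscribed polygon within distance $\varepsilon$ of the curve, with $C+\varepsilon$ in place of $C$, and let $\varepsilon\to0$.

Put $w=(w_1,w_2)=\dot p_i-(1,0)$. Then $\dot r=w+(1-\cos\psi,-\sin\psi)$, and the last vector has norm at most $|\psi|$. Hence
\begin{equation}\label{eq:L}
L\le\int_J\|w\|+\int_J|\psi| .
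\end{equation}
Both ends of $r|_J$ lie in $\cG\oplus\cB_\infty(0,C)$. With \eqref{eq:int}, this gives
\begin{equation}\label{eq:net}
\Big|\int_Jw_1\Big|\le\Lambda:=7A+2C,\qquad\Big|\int_Jw_2\Big|\le2B+2C+\frac{s\theta}2 .
\end{equation}
The speed bound is equivalent to $\|w\|^2\le\lambda^2-1-2w_1$. Integrating,
\[
0\le\int_J\|w\|^2\le(\lambda^2-1)|J|+2\Lambda .
\]
The Cauchy--Schwarz inequality now yields
\begin{equation}\label{eq:fast}
\int_J\|w\|\le s\sqrt{(\lambda^2-1)_+}+\sqrt{2\Lambda s},
\end{equation}
and, when $\lambda<1$,
\begin{equation}\label{eq:slow}
|J|\le\frac{2\Lambda}{\mu^2},\qquad\int_J\|w\|\le\sqrt{|J|\,(2\Lambda-\mu^2|J|)}\le\frac\Lambda\mu .
\end{equation}

\emph{Case 1: $C\le A$.} Here $\Lambda\le0.18\,s\theta^2$. We show that $L\le1.71\,\Xi$.

(a) Suppose that $\lambda\ge1$ and the obstacle is maneuvering. Then $\Xi=s(\theta+\nu)$. By \eqref{eq:int}, \eqref{eq:L} and \eqref{eq:fast}, $L\le s\nu+1.1\,s\theta\le1.1\,\Xi$.

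(b) Suppose that $\lambda\ge1$ and the obstacle is steady. Then $\Xi=s\theta$. Since $w$ is constant and $\theta\le\frac12$, \eqref{eq:net} gives
\[
\int_J\|w\|\le\Lambda+2B+2C+\frac{s\theta}2\le(0.09+0.125+0.02+0.5)\,s\theta .
\]
Thus $L\le1.24\,\Xi$.

(c) Suppose that $\lambda<1$. Then $\Xi=s\theta^2/(\theta+\mu)$. As in (a), $L\le1.1\,s\theta$. By \eqref{eq:int} and \eqref{eq:slow},
\[
\int_J|\psi|\le\theta\min\{|J|,s/2\}\le\theta\sqrt{s|J|/2}\le\frac{\theta\sqrt{s\Lambda}}\mu\le\frac{0.43\,s\theta^2}\mu .
\]
Together with \eqref{eq:L} and \eqref{eq:slow}, this gives $\mu L\le0.61\,s\theta^2$. Hence $(\theta+\mu)L\le1.71\,s\theta^2$.

In all three situations, $4C\le0.08\,s\theta^2\le0.12\,\Xi$, because $\theta+\mu\le\frac32$. So \eqref{eq:saus} gives $|S|\le(0.12+2\sqrt2\cdot1.71)\,C\,\Xi<5C\,\Xi$.

\emph{Case 2: $C>A$.} If $\mu\le19\theta$, then $\Xi\ge s\theta/20$, and
\[
|S|\le4AB\le Cs\theta/4\le5C\,\Xi .
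\]
If $\mu>19\theta$, then $\lambda<1$. Since $\Lambda\le9C$, \eqref{eq:L} and \eqref{eq:slow} give
\[
L\le\frac\Lambda\mu+\frac{2\theta\Lambda}{\mu^2}\le\frac{10C}\mu .
\]
By the inclusion in \eqref{eq:saus}, $S$ lies in a rectangle of width $2A$ and height $2C+L\le12C/\mu$. Therefore $|S|\le0.48\,Cs\theta^2/\mu\le C\,\Xi$. \hfill$\square$

\medskip
Next we show that, for $Z$ uniform on $\cG_k$,
\begin{equation}\label{eq:mean}
\mathbb E\,\RI_k(Z)\le\tfrac18,\qquad0\le k\le N .
\end{equation}
The blocked pairs form a Borel set, by Theorem \ref{th:way}(i) and the continuous dependence of the trajectory on $(z,\alpha,\beta)$. For $k\in\{0,N-1,N\}$, the risk index vanishes by Assumption \ref{as:ends} or by definition.

Let $1\le k\le N-2$, and let $A',B'$ and $A'',B''$ be the half-sides of $\cG_k$ and $\cG_{k+1}$. The function $\theta$ is nondecreasing and $\theta(s/q)\ge\theta(s)/q$. Hence
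\[
A',A''\ge q^{-3}A_k,\qquad B',B''\ge q^{-2}B_k .
\]
Change variables from $(z,z')$ to $(z,\Delta)$, where $\Delta=z'-z$. The Jacobian is $1$, and $\Delta$ ranges over a rectangle of area $4(A'+A'')(B'+B'')$. For fixed $\Delta$, the displacement $\Gamma$ does not depend on $z$. Summing Lemma \ref{l:area} over $i\in\cA_k$, the blocked starting points for this $\Delta$ have area at most $4000A_kB_k\ell_k$. By Fubini's theorem,
\begin{align*}
\mathbb E\,\RI_k(Z)&\le\frac{4(A'+A'')(B'+B'')}{16A'B'A''B''}\cdot4000A_kB_k\ell_k\\
&=1000\Big(\frac{A_k}{A'}+\frac{A_k}{A''}\Big)\Big(\frac{B_k}{B'}+\frac{B_k}{B''}\Big)\ell_k\le4000\,q^5\ell_k\le\frac18 .
\end{align*}

(i) We have $\RI_0(z_0)=0$. Suppose that $\RI_k(z_k)\le\frac12$. Then the first condition in \eqref{eq:rule} excludes at most half of $\cG_{k+1}$. By \eqref{eq:mean} and Markov's inequality, the second excludes at most a quarter. At least a quarter remains, and every remaining point satisfies the induction hypothesis for $k+1$. Both conditions can be evaluated at time $t_k$ by Assumption \ref{as:prev}.

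(ii) This follows from (i) and Theorem \ref{th:way}(ii).

(iii) Every executed maneuver is free, and the stages cover $[0,T_F]$. \hfill$\blacksquare$

\subsection{Proof of Corollary \ref{c:dist}}
For $0<\Theta'\le\vartheta$, use the heading limit $\Theta'$ in place of $\Theta$, and set
\[
T(\Theta')=\frac D{v(1-\kappa\Theta'^2)},\qquad N=\Big\lfloor\frac D{v\tau}\Big\rfloor\ge2,\qquad s=\frac{T(\Theta')}N\in[\tau,2\tau].
\]
Since $\Theta'\le\omega s/4$, the $N$ stages of length $s$ form a schedule with $q=1$ and $\theta_k=\Theta'$. Assumption \ref{as:prev} holds because $2s\le4\tau$.

The first watch zone stays in $\cB_\infty(0,3v\tau)$, and the last stays in $\cB_\infty(p_w,3v\tau)$. An obstacle travels at most $2\lambda v\tau$ in one stage. So Assumption \ref{as:ends} holds provided that
\begin{equation}\label{eq:end}
\|p_i(T(\Theta'))-p_w\|_\infty>R\qquad\text{for all }i .
\end{equation}

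(i) Take $\Theta'=\vartheta$. Each stage has capacity $(s/\tau)h(\tau)\ge h(\tau)$, and Theorem \ref{th:main} applies.

(ii) For $\Theta'\in[\vartheta/2,\vartheta]$, each stage has capacity $vs\Theta'(\Theta'+\mu)\ge h(\tau)/4$. Thus \eqref{eq:load} holds. The values $\log T(\Theta')$ fill an interval of length at least $\frac34\kappa\vartheta^2=0.045\,\vartheta^2$.

If obstacle $i$ ever satisfies $\|p_i(t)-p_w\|_\infty\le R$ with $t\ge0$, it does so on an interval $[t',t'']$ with
\[
t'\|\dot p_i\|_\infty\ge45MR/\vartheta^2,\qquad(t''-t')\|\dot p_i\|_\infty\le2R .
\]
Hence $\log(t''/t')\le2\vartheta^2/(45M)$. Since $2/45<0.045$, these at most $M$ intervals do not cover all values of $T(\Theta')$. Some $\Theta'$ therefore satisfies \eqref{eq:end}, and Theorem \ref{th:main} applies. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:conv}}
Let $\phi=\min\{\Theta,\omega\tau\}$, so that $\theta(\tau)\le\phi\le4\theta(\tau)$. Replacing $\theta(\tau)$ by $\phi$ in \eqref{eq:cap} multiplies $h(\tau)$ by at most $64$. Since $64\cdot37\cdot41<10^5$,
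\begin{equation}\label{eq:W}
W\ge37\cdot41\;\tau\phi^2\,\frac{\phi+\mu}{\phi+\nu}.
\end{equation}

Use the moving coordinates $(X,y)$, where $X=x-t$. Every admissible trajectory has $|\psi(t)|\le\phi\max\{1,t/\tau\}$. Integrating $-\psi^2/2\le\dot X\le0$ and $|\dot y|\le|\psi|$ gives
\[
-\tfrac53\tau\phi^2\le X\le0,\qquad|y|\le\tfrac52\tau\phi\qquad\text{on }[0,2\tau].
\]
On this interval the ship therefore stays in the interior of
\[
Q=\cR(A^*,B^*),\qquad A^*=2\tau\phi^2,\quad B^*=3\tau\phi .
\]
The first watch zone also lies in the interior of $Q$ for $t\le\tau$. We construct motions whose unsafe sets avoid this interior for $t\le\tau$, and which meet every admissible trajectory by time $2\tau$.

Place the $M$ squares side by side, with one edge of each on a common horizontal or vertical line and all squares on the same side of it. These edges form a segment of length $2W$, which we call the \emph{front}. All squares move with the same velocity. Put $\sigma=\max\{\mu,9\phi\}$. If $\nu<36\phi$, which includes all steady obstacles, \eqref{eq:W} gives
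\begin{equation}\label{eq:W2}
W\ge41\,\tau\phi(\phi+\mu).
\end{equation}

(a) \emph{A static wall: $\nu<36\phi$ and $\sigma>1/\sqrt2$.} Here $\phi+\mu>1/13$, so $W>B^*$ by \eqref{eq:W2}. In the fixed frame, keep the front at $\{3\tau/2\}\times[-W,W]$, with the squares to its right. Since $A^*\le\tau/2$, the squares lie in $X\ge A^*$ for $t\le\tau$, and the front lies in $X\le-A^*$ at $t=2\tau$. The ship crosses the front in between.

(b) \emph{A converging column: $\nu<36\phi$ and $\sigma\le1/\sqrt2$.} Let $\sin\gamma=\sigma$, with $0<\gamma\le\pi/4$. Give the obstacles the constant velocity $\cos\gamma\,(\cos\gamma,\sin\gamma)$. Its norm is at most $\sqrt{1-\mu^2}\le\lambda$. In the moving frame this velocity is $\sin\gamma\,(-\sin\gamma,\cos\gamma)$.

At time $\tau$, let the front be horizontal with left end at $(-A^*,-B^*)$, and let the squares lie below it. They lie in $y\le-B^*$ for $t\le\tau$. The front reaches $y=B^*$ after a further time
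\[
\frac{2B^*}{\sin\gamma\cos\gamma}\le\frac{6\sqrt2}9\,\tau<\tau ,
\]
during which it drifts to the left by $2B^*\tan\gamma$. By \eqref{eq:W2},
\[
A^*+B^*\tan\gamma\le2\tau\phi^2+3\sqrt2\,\tau\phi(\mu+9\phi)\le W .
\]
So the front spans $-A^*\le X\le A^*$ throughout this passage. At some instant its ordinate equals that of the ship, and they meet.

(c) \emph{A sweeping column: $\nu\ge36\phi$.} The obstacles are maneuvering, $\mu=0$, and $\lambda^2=1+\nu^2$. We use a moving form of the classical barrier patrol \cite{koopman}. Put $l=36\tau\phi^3/\nu$. Then $l\le\tau\phi^2$, and $l\le W$ by \eqref{eq:W}.

Let $U=6\phi^2\le3/2$. Take a horizontal front whose left end has abscissa $X=A^*-U(t-\tau)$, and whose ordinate moves back and forth between $-B^*$ and $B^*$ at speed $\nu$. In the fixed frame its speed is $\sqrt{(1-U)^2+\nu^2}\le\lambda$. The squares lie in $X\ge A^*$ for $t\le\tau$. Stop them at time $2\tau$.

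For an admissible trajectory, let $d(t)=X(t)-A^*+U(t-\tau)$ be its abscissa relative to the left end of the front. Then
\[
d(\tau)<0,\qquad d(2\tau)\ge2\tau\phi^2\ge2l,\qquad\dot d\le U .
\]
Consider the first time after $\tau$ at which $d=2l$, and the last earlier time at which $d=0$. Between them $0\le d\le2l\le2W$, and they are at least $2l/U=4B^*/\nu$ apart. This is a full period of the sweep. The ordinate of the front therefore takes both values $\pm B^*$ between these times, and the front meets the ship.

This proves (ii) and $\cA_0=\emptyset$. In each construction, the obstacle velocity after time $2\tau$ is constant, and is either zero or has a nonzero $y$-component. It thus differs from the nominal velocity $(1-\kappa\theta(\tau)^2,0)$. The watch zones have fixed size, so $\cA_{N-1}=\emptyset$ for all large $N$. This proves (i). \hfill$\blacksquare$

\subsection{Proof of Corollary \ref{c:law}}
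By Theorem \ref{th:main}, every $\tau$ with $h(\tau)\ge32000\,W$ is sufficient. By Theorem \ref{th:conv}, with $N$ so large that also $D>2v\tau$, no $\tau$ with $h(\tau)\le10^{-5}W$ is sufficient.

For $j=2,3,4$, the ratio $h(s)/(vs\,\theta(s)^{j-1})$ equals $\theta(s)+\mu$, $1$ and $1/(\theta(s)+\nu)$, respectively. Each lies between positive constants depending only on $\lambda$. Also, $\theta(s)\asymp\min\{1,\omega s\}$ with factors depending only on $\Theta$. Hence
\[
h(s)\asymp\rho\min\{\omega s,(\omega s)^j\}.
\]
Inverting this relation gives the claim. \hfill$\blacksquare$

\end{document}
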